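# The Price of Depth in Offline Reinforcement Learning with $\mathcal C$-Mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for deep offline reinforcement learning (RL) need a uniform law of large numbers along one trajectory. Trajectories of deterministic systems often fail classical mixing conditions, so recent theory assumes $\mathcal C$-mixing, which controls only regular test functions. We determine what this weaker assumption costs. Consider ReLU networks of width $W$ and depth $L$ with arbitrary weights, and a stationary law satisfying a mild condition that allows fractal supports. Up to logarithms, the worst-case sample complexity is the VC dimension times the mixing time at spatial resolution $W^{-\Theta(L)}$. For mixing rate $\exp(-k^\eta)$ this is $W^2L^{2+1/\eta}$, not the previously claimed $W^2L^2$. For polynomial rates it is exponential in $L$. For *every* exponentially mixing piecewise affine system it is $W^2L^3$, and no learning algorithm avoids this cost. We then determine the minimax regret of offline RL with network classes from $n$ transitions under single-policy concentrability $C$. Up to logarithms and truncation at one, it is
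$$\sqrt{CW^2L^2/n}+CW^2L^{2+1/\eta}/n .$$

## 1 Introduction

Offline RL learns a policy from logged data. The data may cover only a few policies, and pessimistic methods respond by scoring each policy with the least favorable value function consistent with the log (Xie et al. 2021; Cheng et al. 2022).

The data are also dependent. The usual remedy is to assume $\beta$-mixing, but this excludes very simple control problems. Let $s_{t+1}=(s_t+2a_t)/3$, with fair coin tosses as actions. The state forgets its starting point exponentially fast, yet its digits record every past action, so the chain is not even $\alpha$-mixing (cf. Andrews 1984). It is $\mathcal C$-mixing: conditional expectations of Lipschitz functions converge. The same holds, in reversed time, for many chaotic maps.

Wu et al. (2024) brought $\mathcal C$-mixing into the theory of deep pessimistic RL and asked how width and depth affect the error. Their Lemma 5.3 rests on the claim that networks generalize on geometrically $\mathcal C$-mixing data as they do on independent data, up to logarithms. However, the Bernstein inequality they invoke (Hang and Steinwart 2017) needs a bound on the seminorm of the test function, which networks with arbitrary weights do not have. We show that the claim is false and find the correct law. Table 1 gives a comparison.

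| Work | Data | Sample complexity at fixed accuracy |
|---|---|---|
| Bartlett et al. (2019) | independent | $W^2L^2$ |
| blocking (Yu 1994) | geometric $\beta$-mixing | $W^2L^2$ |
| Adams and Nobel (2010) | ergodic | finite, no rate |
| Wu et al. (2024) | $\mathcal C$-mixing, rate $e^{-bk^\eta}$ | $W^2L^2$ (claimed) |
| Theorems 4.1, 4.2 | $\mathcal C$-mixing, rate $e^{-bk^\eta}$ | $W^2L^{2+1/\eta}$ |
| Theorems 4.1, 4.2 | $\mathcal C$-mixing, polynomial rate | $W^{\Theta(L)}$ |
| Theorem 4.3 | each exponentially mixing piecewise affine system | $W^2L^3$ |

*Table 1: Uniform convergence for ReLU networks, up to logarithms. The last three rows are two-sided bounds under Assumption 4.2.*

The contributions are as follows.

- We prove upper and lower generalization bounds for every mixing rate, with no restriction on the weights.
- We show that the extra factor of depth is present in each system of a broad family, including the example above and the tent and logistic maps. It binds every algorithm.
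- We determine the minimax regret of offline RL over network classes. A suitable adversarial method confines the cost of dependence to a term of order $1/n$, and this term is necessary.

**Technical Contribution.** (1) $\mathcal C$-mixing couples the data to an independent sample only up to small displacements, which a network could magnify. We use the convexity of activation regions to show that the inputs where this can happen lie in small sets drawn from a class of small VC dimension. (2) In the other direction, we build networks that run the dynamics for about $L$ steps while consulting a table of about $W^2L^2$ bits only polylogarithmically often. The two resources then multiply. (3) We test Bellman residuals on level sets, which keeps the mixing time outside the square root in the regret.

## 2 Related Works

**Offline RL.** Antos, Szepesvári and Munos (2008) treat a $\beta$-mixing trajectory under full coverage. Our estimator follows the pessimistic scheme of Xie et al. (2021), with weak Bellman constraints as in Zanette and Wainwright (2022). The level-set tests are related to the disagreement filters of Amortila, Cao and Krishnamurthy (2024).

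**Approximation and Generalization in Deep Learning.** We use four known tools: sign-pattern counting and bit extraction (Bartlett et al. 2019; Lu et al. 2021), sawtooth functions (Telgarsky 2016), and the counting of linear regions (Raghu et al. 2017). For dependent data, Kohler, Krzyżak and Molinero Römer (2026) study deep regression under $\beta$-mixing. The closest recent work is Halgryn et al. (2026), which proves upper bounds for deep Q-learning with bounded weights under $\tau$-mixing, an averaged form of our condition. Kühl and Gottschalk (2026) study adversarial learning from chaotic orbits with smooth hypothesis classes. We know of no earlier result showing that such dependence changes the exponent of the depth.

**Additional Related Works.** The coupling we use is due to Dedecker and Prieur (2005). Dehling, Durieu and Tusche (2014) prove limit theorems for fixed classes by bracketing with regular functions. In regression, mixing times are sometimes unavoidable (Nagaraj et al. 2020) and sometimes affect only a burn-in (Ziemann and Tu 2022). Our split of the Bellman noise into a finite cover and a remainder follows smoothed online learning (Haghtalab, Roughgarden and Shetty 2021). Our hard chain uses the sliding-window minimum of Schleimer, Wilkerson and Aiken (2003).

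## 3 Preliminaries

### 3.1 Reinforcement Learning

**Markov Decision Processes (MDPs).** States lie in $\mathcal S\subset[0,1]^d$, the action set $\mathcal A$ is finite, and rewards lie in $[0,1]$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. For pairs $z=(s,a)$ we use the metric $\operatorname{dist}(z,z')=\|s-s'\|_1+\mathbf 1\{a\ne a'\}$. Write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and
$$\mathcal T^\pi f(z)=\mathbb E[r+\gamma f(s',\pi)\mid z].$$
The fixed point of $\mathcal T^\pi$ is $Q^\pi$. For a known initial law $\nu$, let $J(\pi)=\mathbb E_\nu Q^\pi(s,\pi)$, and let $\rho^\pi$ be the normalized discounted occupancy measure.

**Offline RL.** The dataset $\mathcal D$ consists of $n\ge2$ consecutive transitions $(z_t,r_t,s_{t+1})$ of a stationary trajectory. Given the history through $z_t$, the pair $(r_t,s_{t+1})$ is drawn from the MDP. The law of $z_t$ is $\mu$. We write $\mu f=\int f\,d\mu$ and $\mu_nf=n^{-1}\sum_{t=1}^nf(z_t)$.

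**Definition 3.1 (Concentrability Coefficient).** $\mathcal C(\pi;\mu)$ is the least $C$ such that $\rho^\pi\le C\mu$.

### 3.2 Feed-Forward Deep Neural Networks

A network $g$ has $L\ge1$ hidden ReLU layers of width $W\ge2$, one linear output, and arbitrary real weights. Actions are one-hot encoded. With $[x]_0^1=\min\{1,\max\{0,x\}\}$, let $\mathcal{NN}=\mathcal{NN}(W,L)$ be the class of all functions $[g]_0^1$. Smaller networks embed by padding. The generalization error is
$$\mathfrak G_n=\mathbb E\sup_{f\in\mathcal{NN}}|\mu_nf-\mu f|.$$
The *pattern* of $g$ at an input records which neurons, including the output, have strictly positive pre-activation.

Constants $c$, and those hidden in $\lesssim$, may depend on $d$, $|\mathcal A|$, $\gamma$, the parameters of Assumptions 4.1 and 4.2, and the map $\Phi$ of Theorem 4.3. They never depend on $n,W,L,C$. Put $\Lambda=\log(nWL)$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\Lambda$.

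## 4 Main Results

### 4.1 Adversarial Offline RL

The learner has a critic class $\mathcal F\subset H\cdot\mathcal{NN}$ and a policy class $\Pi$ whose maps $(s,a)\mapsto\pi(a|s)$ lie in $\mathcal{NN}$. Given tolerances $\epsilon_0,\epsilon_1,\epsilon_2$, define
$$\mathcal E_{\mathcal D}(\pi,f)=\sup_E\Big\{\frac1n\sum_{t=1}^n\mathbf 1_E(z_t)\big(r_t+\gamma f(s_{t+1},\pi)-f(z_t)-4\epsilon_0\big)-\sqrt{\epsilon_1\mu_n(E)}\Big\}.$$
Here $E$ ranges over the sets $\{f'-f>y\}$ with $f'\in\mathcal F$ and $y>0$. The output $\hat\pi$ maximizes over $\Pi$, to within $1/n$, the pessimistic value
$$\underline J(\pi)=\inf\{\mathbb E_\nu f(s,\pi):f\in\mathcal F,\ \mathcal E_{\mathcal D}(\pi,f)\le\epsilon_2\}.\tag{1}$$

### 4.2 Technical Assumptions

A *profile* is a positive nonincreasing sequence $\psi$ tending to zero. Its mixing time at resolution $\delta$ is
$$\tau(\delta)=\min\{k\ge1:\psi(k)\le\delta\}.$$
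The profile is *geometric with exponent $\eta$* if $\psi(k)=c_\psi\exp(-bk^\eta)$.

**Assumption 4.1 (Mixing).** For all $t,k\ge1$ and every 1-Lipschitz $h$, almost surely
$$\big|\mathbb E[h(z_{t+k})\mid z_1,\dots,z_t]-\mu h\big|\le\psi(k).$$

Up to a constant, this is $\mathcal C$-mixing (Maume-Deschamps 2006) for the Lipschitz seminorm, rewritten by $L^1$–$L^\infty$ duality. The versions for Hölder seminorms and for total variation on an interval imply it.

**Assumption 4.2 (Thin Slabs).** There are $A$ and $\kappa\in(0,1]$ such that, for every hyperplane in $\mathbb R^d$ and every $\delta>0$, the state lies within Euclidean distance $\delta$ of the hyperplane with $\mu$-probability at most $A\delta^\kappa$.

A state density bounded by 2 satisfies this with $A=4\sqrt d$ and any $\kappa$. Singular laws are allowed. The example in the introduction has the Cantor law, with $\kappa=\log2/\log3$.

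**Assumption 4.3 (Completeness).** For all $\pi\in\Pi$ and $f\in\mathcal F$, each of $Q^\pi$ and $\mathcal T^\pi f$ is uniformly within $\epsilon_0$ of a member of $\mathcal F$.

### 4.3 Generalization under $\mathcal C$-Mixing

**Theorem 4.1.** Suppose Assumptions 4.1 and 4.2 hold. For $\varepsilon\in(0,1)$ set
$$u=\frac{W^2L^2\Lambda}{n}\;\tau\big((\varepsilon W^{-L})^{4d/\kappa}\big).$$
With probability at least $1-1/n$, every $f\in\mathcal{NN}$ satisfies
$$|\mu_nf-\mu f|\lesssim\sqrt{u\,\mu f}+u+\varepsilon .\tag{2}$$
On the same event, (2) holds for pointwise limits of sequences in $\mathcal{NN}$.

**Theorem 4.2.** For every profile $\psi$ and all $W,L\ge c$, there is a stationary Markov chain that satisfies Assumption 4.1, has state density at most 2, and obeys, for every $n$,
$$\mathfrak G_n\gtrsim\min\Big\{1,\sqrt{W^2L^2\,\tau(W^{-L/5})/n}\Big\}.$$
This remains true for networks whose weights are bounded by a fixed polynomial in $WL$.

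For a geometric profile, taking $\varepsilon=1/n$ shows that the worst-case error is
$$\tilde\Theta\Big(\min\Big\{1,\sqrt{W^2L^{2+1/\eta}/n}\Big\}\Big).$$
For $\psi(k)=k^{-a}$, reaching a small fixed error takes $W^{\Theta(L)}$ samples in the worst case. In particular, with width a power of $n$ and depth of order $\log n$, no polynomial mixing rate guarantees uniform convergence.

**Remark 4.1.** Assumption 4.2 cannot be dropped. For every profile and every $n$, some process satisfying Assumption 4.1 has $\mathfrak G_n\gtrsim1$ with a single neuron. See Appendix B.

### 4.4 Deterministic Dynamics

The chain in Theorem 4.2 is designed against a given architecture. The next result concerns a fixed system.

**Theorem 4.3.** Suppose Assumption 4.1 holds with a geometric profile of exponent 1, and Assumption 4.2 holds. Suppose also that $s_{t-1}=\Phi(s_t)$ almost surely, where either

1. $\Phi$ is affine on each of finitely many polyhedra partitioning the cube, and $W\ge c$; or
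2. $\Phi$ is a polynomial map of the cube into itself, and $W\ge L^2$.

If $n\ge c$ and $L\ge\log^5n$, then
$$\mathfrak G_n=\tilde\Theta\Big(\min\Big\{1,\sqrt{\frac{W^2L^3}n}\Big\}\Big),\qquad \inf_{\hat f}\sup_{f\in\mathcal{NN}}\mathbb E\,\mu|\hat f-f|=\tilde\Theta\Big(\min\Big\{1,\frac{W^2L^3}n\Big\}\Big).$$
The infimum is over all estimators based on the noiseless sample $(z_t,f(z_t))_{t\le n}$. They may know the dynamics.

The example in the introduction falls under case 1, with $\psi(k)=3^{1-k}$. Neither conclusion depends on the direction of time, so the theorem also covers orbits $s_{t+1}=\Phi(s_t)$ whose reversal is $\mathcal C$-mixing. The reversal of the tent map picks a uniformly random preimage, which gives $\psi(k)=2^{-k}$. The logistic map $4s(1-s)$ is conjugate to the tent map through the Lipschitz map $\sin^2(\pi s/2)$, and it has $\kappa=1/2$.

### 4.5 Minimax Regret

**Theorem 4.4.** (a) Suppose Assumptions 4.1–4.3 hold with a geometric profile. Take $\epsilon_1=c_1W^2L^2\Lambda^2/n$ and $\epsilon_2=c_1(L\Lambda)^{1/\eta}\epsilon_1$, where $c_1$ is a large constant. With probability at least $1-3/n$, every $\pi\in\Pi$ satisfies, with $C=\mathcal C(\pi;\mu)$,
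$$J(\pi)-J(\hat\pi)\le c\,\epsilon_0+\tilde O\Big(\sqrt{\frac{CW^2L^2}{n}}+\frac{CW^2L^{2+1/\eta}}{n}\Big).$$

(b) Let $\psi$ be any profile, $W,L\ge c$, $C\ge4$ and $n\ge2$. There are classes $\mathcal F,\Pi$ and a family of two-action MDPs with the following properties. The behavior policy is uniform, Assumption 4.1 holds, the state density is at most 2, and Assumption 4.3 holds with $\epsilon_0=0$. Every policy has concentrability at most $C$. Every algorithm, even one that outputs a stationary policy outside $\Pi$, has on some member of the family
$$\max_{\pi\in\Pi}J(\pi)-\mathbb EJ(\hat\pi)\gtrsim\min\Big\{1,\sqrt{\frac{CW^2L^2}{n}}+\frac{CW^2L^2\,\tau(W^{-L/5})}{n}\Big\}.$$

For geometric profiles the two parts match. Up to logarithms, a small regret $\varepsilon$ is attainable with, and requires,
$$n\asymp CW^2L^2\big(\varepsilon^{-2}+L^{1/\eta}\varepsilon^{-1}\big)$$
samples. The estimator does not need to know $C$, and the coverage of $\hat\pi$ plays no role. For polynomial profiles, every algorithm needs a sample size exponential in the depth, despite completeness and all-policy coverage.

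**Remark 4.2.** Take $\mathcal F=H\cdot\mathcal{NN}$, and suppose that $Q^\pi$ and $\mathcal T^\pi f$ lie, for each action, in a fixed $\zeta$-Hölder ball on the cube. Networks approximate such a ball uniformly to accuracy $\tilde O((WL)^{-2\zeta/d})$ (Jiao et al. 2023, Corollary 3.1). Put $\varepsilon_n=(C/n)^{\zeta/(2\zeta+d)}$ and choose $W^2L^2\asymp\varepsilon_n^{-d/\zeta}$. Part (a) then gives regret $\tilde O(\varepsilon_n+L^{1/\eta}\varepsilon_n^2)$. Thus, under Assumption 4.2, the nonparametric rate sought by Wu et al. (2024) holds with unrestricted weights at every depth $L\le\varepsilon_n^{-\eta}$.

## 5 Proof Sketch

This section derives Theorem 4.1 from three lemmas and states a fourth for the lower bounds. All remaining proofs are in the appendix.

### 5.1 Useful Lemmas

**Lemma 5.1 (Coupling).** Let $z'_1,\dots,z'_m$ be terms of the data spaced $k$ steps apart. On an extended probability space there are independent $x_1,\dots,x_m$ with law $\mu$ such that
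$$\mathbb E[\operatorname{dist}(z'_j,x_j)\mid z'_i,x_i:i<j]\le\psi(k).$$

**Lemma 5.2 (Counting Patterns).** Fix $m$ inputs. As the weights vary, the list of their patterns takes at most $\exp(cW^2L^2\log(mWL))$ values.

For $\delta\in(0,1)$, let $B_g$ be the set of pairs $(s,a)$ for which the $2d$ inputs $(s\pm\delta e_i,a)$ do not all have the same pattern under $g$.

**Lemma 5.3 (Unstable Inputs).** If $x\notin B_g$ and $\operatorname{dist}(z,x)\le\delta$, then $z$ and $x$ have the same pattern. Moreover, $\mu(B_g)\le2|\mathcal A|AW^{4dL}\delta^\kappa$.

Thus $2d$ evaluations certify stability on a whole ball. This is what lets Lemma 5.2 control the sets $B_g$.

**Lemma 5.4 (Tables).** Let $m\le N^2K^2$ and $\sigma\in\{0,1\}^m$. Some network of width $O(N)$ and depth $O(K)$, with weights polynomial in $NK$, equals $\sigma_j$ on $[j-\frac34,j-\frac14]$ for each $j\le m$.

### 5.2 Main Proof

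*Proof of Theorem 4.1.* Set
$$\delta=(\varepsilon W^{-4dL})^{1/\kappa},\qquad k=\tau\big((\varepsilon W^{-L})^{4d/\kappa}\big).$$
Then $\mu(B_g)\lesssim\varepsilon$ and $\psi(k)\le\varepsilon\delta$. We may assume $k\le n$, since otherwise $u\ge1$.

Split the time indices into residue classes modulo $k$. Fix a class, of size $m\ge n/(2k)$, and apply Lemma 5.1. With $E_g=\{g>0\}$, Lemma 5.3 gives
$$|\mathbf 1_{E_g}(z'_j)-\mathbf 1_{E_g}(x_j)|\le\mathbf 1_{B_g}(x_j)+\mathbf 1\{\operatorname{dist}(z'_j,x_j)>\delta\}.\tag{3}$$

Let $\alpha=1/(5n^2)$. Each of the last indicators has conditional mean at most $\varepsilon$, so their sum $V$ satisfies $\mathbb Ee^V\le e^{2m\varepsilon}$. Hence $V\le2m\varepsilon+\log(1/\alpha)$ with probability at least $1-\alpha$.

For the independent sample we use the relative VC inequality (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). For a class of sets with growth function $S$, put $v=\log(4S(2m)/\alpha)/m$. With probability at least $1-2\alpha$, every set $E$ in the class has empirical frequency within $2\sqrt{v\mu(E)}+4v$ of $\mu(E)$.

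Membership of $2m$ points in $E_g$ is determined by the patterns at these points. Membership in $B_g$ is determined by the patterns at $4dm$ inputs. By Lemma 5.2, $v\lesssim u$ for both classes. In particular, every $B_g$ has frequency $\lesssim\varepsilon+u$ among the $x_j$. Summing (3) gives, for all $g$,
$$\Big|\frac1m\sum_j\mathbf 1_{E_g}(z'_j)-\mu(E_g)\Big|\lesssim\sqrt{u\,\mu(E_g)}+u+\varepsilon .$$

This holds in all residue classes with probability at least $1-5k\alpha\ge1-1/n$. Averaging over the classes proves (2) for $\mathbf 1_{E_g}$. Since $[g]_0^1=\int_0^1\mathbf 1_{E_{g-y}}\,dy$, Jensen's inequality gives (2) on $\mathcal{NN}$. Dominated convergence extends it to pointwise limits. ∎

## 6 Conclusion

On $\mathcal C$-mixing data, depth raises the VC dimension and also exposes fine scales of the state that mix slowly. The sample complexity is the product of these two effects. In offline RL the second effect enters only the $1/n$ term of the minimax regret, and there it cannot be removed. Our results are statistical: we do not claim that (1) can be solved efficiently, and we have not optimized the dependence on $d$ or $\gamma$. We leave open whether the cubic law holds for general smooth dynamics, which networks may be unable to simulate.

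# Appendix

Section A proves the lemmas. Sections B, C and D prove Theorems 4.2, 4.3 and 4.4. Our constructions use two constant-size gadgets. A clipped linear ramp computes a threshold exactly outside a gap. The product of a bit $b$ and a number $x\in[0,1]$ is $(x+b-1)_+$.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 5.1

Apply Assumption 4.1 to a countable dense family of 1-Lipschitz functions. By Kantorovich–Rubinstein duality, the conditional law of $z'_j$ given $z'_1,\dots,z'_{j-1}$ is almost surely within Wasserstein distance $\psi(k)$ of $\mu$. Choose an optimal coupling measurably. Draw $x_j$ from its conditional law given $z'_j$, using fresh randomness.

The earlier auxiliary randomness is independent of the data, so conditioning also on $x_1,\dots,x_{j-1}$ does not change the law of $(z'_j,x_j)$. Under this conditioning $x_j$ has law $\mu$, which gives independence. ∎

### A.2 Proof of Lemma 5.2

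This is the argument of Bartlett et al. (2019). There are $P\lesssim W^2L$ parameters. Fix the signs in the first $l-1$ layers at all $m$ inputs. The pre-activations in layer $l$ are then at most $mW$ polynomials of degree at most $l$ in the parameters. By Warren's bound they have at most $(cmWl)^P$ sign vectors. Multiply over $l\le L+1$. ∎

### A.3 Proof of Lemma 5.3

Fix an action. On the set of states in $\mathbb R^d$ with given signs in the first $l-1$ layers, the pre-activations of layer $l$ are affine. By induction, every such set is convex. The $\ell_1$ ball of radius $\delta$ about $s$ is the convex hull of the points $s\pm\delta e_i$. Since $\delta<1$ forces equal actions, the first claim follows.

Now let $(s,a)\in B_g$, and take the first layer in which the signs at these $2d$ points disagree. Some pre-activation in that layer is affine on the ball, is nonconstant, and vanishes in the ball. Thus $s$ is within $\delta$ of a hyperplane determined by the action, the neuron and the earlier signs.

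Any $W$ affine functions on $\mathbb R^d$ have at most $(W+1)^d$ positivity patterns. The number of hyperplanes is therefore at most
$$|\mathcal A|\,W\sum_{l=0}^L(W+1)^{dl}\le2|\mathcal A|W^{4dL}.$$
Assumption 4.2 finishes the proof. ∎

### A.4 Proof of Lemma 5.4

This is standard bit extraction. Write $j-1$ in mixed radix, with digits $u,v<N$ and $k,l<K$. Starting from the most significant, each digit is a sum of ramps of the current remainder. Compute the ramps in parallel for $u,v$ and in sequence for $k,l$. Carry forward one-hot codes $\alpha$ of $u$ and $\beta$ of $v$.

Pad $\sigma$ with zeros and put $c_{uvk}=\sum_{l<K}\sigma_{uvkl}4^{-l-1}\le1/3$. For each $k'<K$, a block of constant depth computes
$$\sum_{v'}\Big(\sum_{u'}c_{u'v'k'}\alpha_{u'}+\beta_{v'}+\mathbf 1\{k=k'\}-2\Big)_+=c_{uvk}\mathbf 1\{k=k'\}.$$
Accumulating these values gives $x=c_{uvk}$. Its first base-4 digit is $[8x-1]_0^1$, and the update $x\leftarrow4x-[8x-1]_0^1$ removes that digit. Repeat $K$ times and keep digit $l$. ∎

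## B Proof of Theorem 4.2

### B.1 The Hard Chain

Fix $m\ge2$ and $q\le1/m$. Let $k=\tau(W^{-L/5})$ and $M=(2\lfloor W/4\rfloor)^{\lfloor L/2\rfloor}$. Then $M$ is even and $M\ge W^{L/5}$. Let $S:[0,1]\to[0,1]$ be the sawtooth with $M$ linear branches, each onto. Composing one-layer sawtooth functions computes $S$ with half the available width and depth.

**Slow labels.** Give each integer time an independent priority, uniform on $\{1,\dots,k\}$. Give it also an independent label, equal to each $j\in\{1,\dots,m\}$ with probability $q$ and to $0$ otherwise. Let $\omega_t$ list the priorities and labels at times $t-k+1,\dots,t$. The *leader* is the latest of these times with least priority. Its label $Y_t$ has the same law as a single label.

The leader changes between $t$ and $t+1$ only if the departing or the arriving time has least priority among the $k+1$ times involved. Each of these events has probability $k^{-1}\sum_{i<k}(1-i/k)^k\le2/k$. Hence
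$$\mathbb E[\text{number of leaders during }1,\dots,n]\le1+4n/k.\tag{4}$$

**Encoding.** Assign to label $j\ge1$ the middle half of $[(j-1)q,jq]$, and to label $0$ the middle half of $[mq,1]$. Divide the interval of each label among the values $\omega$ with that leading label, giving $\omega$ length $\mathbb P(\omega_t=\omega)/2$. Draw $y_t$ uniformly from the interval of $\omega_t$.

The first coordinate of $s_t$ is the preimage of $y_t$ under a fresh, uniformly chosen branch of $S$. The other coordinates and the action are fresh uniform variables. The state determines $\omega_t$, so this is a stationary Markov chain. Its state density is at most 2.

**Mixing.** At any positive lag, the branch, the other coordinates and the action are independent of the past. They determine $z_t$ to within $1/M$. The left side in Assumption 4.1 is therefore at most $1/M$, and $1/M<\psi(i)$ for lags $i<k$. At lags $i\ge k$ the windows are disjoint, so the left side is zero.

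### B.2 The Deviation

Take $q=1/m$ and $m\asymp W^2L^2$. Composing $S$ with Lemma 5.4 shows that $\mathcal{NN}$ contains the indicator of every set of labels, with polynomial weights. So $\mathfrak G_n$ is at least the expected total variation distance between the empirical law of $Y_1,\dots,Y_n$ and the uniform law.

By (4), with probability at least $1/2$ there are at most $n_0=\lceil2+8n/k\rceil$ leaders. Condition on such priorities. The empirical law is then a weighted empirical law of $n_0$ independent uniform labels, where some weights may be zero. By convexity and exchangeability, its expected distance from the uniform law is smallest for equal weights. In that case it equals
$$\frac m{2n_0}\,\mathbb E\big|\mathrm{Bin}(n_0,1/m)-n_0/m\big|\gtrsim\min\{1,\sqrt{m/n_0}\}\gtrsim\min\{1,\sqrt{mk/n}\}.\qquad∎$$

For Remark 4.1, use instead $m=2$, $q=1/2$, $k=n$ and $s_t=\min\{1,\psi(n)\}\mathbf 1\{Y_t=1\}e_1$. Assumption 4.1 holds, one neuron recovers the label, and the same calculation gives $\mathfrak G_n\gtrsim1$.

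## C Proof of Theorem 4.3

### C.1 Upper Bounds

The bound on $\mathfrak G_n$ is Theorem 4.1 with $\varepsilon=1/n$. For estimation, take any $\hat f\in\mathcal{NN}$ that interpolates the sample. The function $|\hat f-f|$ lies in $\mathcal{NN}(cW,L+c)$ and has empirical mean zero. By (2), $\mu|\hat f-f|=\tilde O(W^2L^3/n)$ with probability at least $1-1/n$.

### C.2 A Network That Sums along the Orbit

Extend the stationary process to negative times, and let $y_t$ be the first coordinate of $s_t$. Bound the indicator of an interval above and below by functions with ramps of width $n^{-c}$. Assumptions 4.1 and 4.2 then give an integer $k=O(\log n)$ such that, for every interval $I$ and all $i\ge k$,
$$|\mathbb P(y_{t+i}\in I\mid\text{past through }t)-\mathbb P(y_t\in I)|\le n^{-3}.\tag{5}$$

Put $K=\lfloor L/\log^5n\rfloor$, and let $N$ be the integer part of a small constant multiple of $W$. Choose positive integers $\ell\le K$ and $m\le N^2K^2$ with
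$$8m\ell k\le n,\qquad m\ell\asymp\min\{W^2K^3,n/k\}.\tag{6}$$

Fix $p\in[1/(8n),1/(8m\ell k)]$. By Assumption 4.2, every cell of a dyadic grid with $O(\log n)$ binary places has mass at most $p/2$ under the law of $y_t$. Merge cells into consecutive intervals $I_1,\dots,I_m$ with masses $p_j\in[p/2,p]$. Their union $I$ is an interval.

Let $V(s)$ count the indices $0\le i<\ell$ with $(\Phi^is)_1\in I$, and put $R=\lceil5k\log n\rceil$. By (5), the count within one residue class modulo $k$ has exponential moment at most $\exp(2\ell(mp+n^{-3}))\le e$. Markov's inequality and a union bound give $\mu(V>R)\le n^{-3}$.

For $\sigma\in\{0,1\}^m$ define
$$G_\sigma(s)=\frac1R\sum_{i=0}^{\ell-1}\sum_{j=1}^m\sigma_j\mathbf 1\{(\Phi^is)_1\in I_j\}.$$

**Lemma C.1.** There are functions $F_\sigma\in\mathcal{NN}$ with $F_\sigma=G_\sigma$ outside a set of measure at most $2n^{-3}$ that does not depend on $\sigma$.

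*Proof.* The network keeps its input and a running sum, and makes $R$ passes. Pass $r$ runs the orbit for $\ell$ steps with a counter. It retains the first coordinate at the $r$-th visit to $I$, together with a flag saying whether that visit exists.

The pass then finds the interval $I_j$ containing this coordinate by binary search. There are $O(\log n)$ rounds, and each reads the $O(\log n)$ bits of an endpoint using Lemma 5.4. One more table lookup gives $\sigma_j$. If the flag is set, the pass adds $\sigma_j/R$ to the sum. When $V\le R$ and all thresholds are evaluated exactly, the output is $G_\sigma\in[0,1]$.

In case 1, one step of $\Phi$ takes a constant number of threshold and product gadgets. Every threshold applied to an orbit point is exact outside a slab that can be made arbitrarily thin. By stationarity and Assumption 4.2, all of them are exact outside a set of measure $n^{-3}$.

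In case 2, first extract $B=O(\ell+\log n)$ binary digits of each input coordinate. This takes width and depth $O(B)$, and it is exact outside finitely many arbitrarily thin slabs. Then simulate $\Phi$ in $B$-bit fixed-point arithmetic, clamping to the cube. Each step is a Boolean circuit of size $O(B^2)$ and depth $O(\log B)$. It fits in the width, because $B=o(L)$ and $W\ge L^2$.

Errors grow by at most the Lipschitz constant of $\Phi$ per step. A large enough constant in $B$ therefore makes all $\ell$ iterates accurate to $n^{-6/\kappa}$. The chance that some true first coordinate is this close to an endpoint is $O(\ell mn^{-6})$. So again the computation is exact outside a set of measure $n^{-3}$.

In both cases the depth is $O(RK\log^2n)=O(L/\log n)$, which is at most $L$ for large $n$. ∎

### C.3 Lower Bound on the Generalization Error

Take $p=1/(8m\ell k)$, so that $np\ge1$. Replacing $F_\sigma$ by $G_\sigma$ changes the expected supremum by at most $4\ell n^{-3}$. Since $(\Phi^is_t)_1=y_{t-i}$,
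$$\mu_nG_\sigma=\frac\ell{Rn}\sum_j\sigma_jN_j,\qquad N_j=\sum_tw_t\mathbf 1\{y_t\in I_j\}.$$
The deterministic weights $w_t\in[0,1]$ sum to $n$. At most $2n$ of them are nonzero, and at least $n/2$ equal 1.

Expand the variance of $N_j$. For distinct times less than $k$ apart, bound the joint probability below by zero. For the other pairs use (5). This gives
$$\operatorname{Var}N_j\ge np_j/2-2knp_j^2-p_j/n\gtrsim np .$$

Let $X_j=N_j-\mathbb EN_j$ and split it by residue classes modulo $k$. By (5), each part is within $2n^{-2}$ of a martingale. The increments of this martingale are bounded by 1 and have conditional variance at most $2p$. Rosenthal's martingale inequality bounds its fourth moment by $c((np)^2+np)$. Therefore $\|X_j\|_4\lesssim k\sqrt{np}$, and Hölder's inequality gives
$$\mathbb E|X_j|\ge\frac{(\mathbb EX_j^2)^{3/2}}{(\mathbb EX_j^4)^{1/2}}\gtrsim\frac{\sqrt{np}}{k^2}.$$

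Finally, $\max_\sigma|\sum_j\sigma_jX_j|\ge\frac12\sum_j|X_j|$. Hence
$$\mathfrak G_n+4\ell n^{-3}\gtrsim\frac{\ell m\sqrt{np}}{Rnk^2}\gtrsim\frac1{Rk^{5/2}}\sqrt{\frac{m\ell}n}.$$
The second term on the left is negligible, so (6) gives the claim.

### C.4 Lower Bound for All Estimators

Take $p=1/(8n)$, draw $\sigma$ uniformly, and let $f=F_\sigma$. Draw an independent test point from $\mu$, with state $s$. We have
$$\ell mp/2\le\mathbb EV(s)\le R\,\mathbb P(V(s)\ge1)+\ell n^{-3}.$$
So the length-$\ell$ orbit of $s$ meets $I$ with probability $\gtrsim\ell m/(Rn)$.

Let $I_j$ be the first interval it meets. With conditional probability at least $1-2np=3/4$, none of $y_{2-\ell},\dots,y_n$ lies in $I_j$. Discard the event, of probability $O(n^{-2})$, that $s$ or a sample point is exceptional in Lemma C.1.

On the remaining event, flipping $\sigma_j$ leaves the sample unchanged and moves $F_\sigma(s)$ by at least $1/R$. Every estimator therefore has expected error $\gtrsim\ell m/(R^2n)$. Now apply (6). ∎

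## D Proof of Theorem 4.4

### D.1 Upper Bound

Apply Theorem 4.1, with $\varepsilon=1/n$ and architecture $(cW,L+c)$, to both $(z_t)_{t=1}^n$ and $(z_t)_{t=2}^{n+1}$. Put $u=W^2L^2\Lambda(L\Lambda)^{1/\eta}/n$. With probability at least $1-2/n$, both empirical measures satisfy
$$\mu_nh\le2\mu h+cu,\qquad\mu h\le2\mu_nh+cu\tag{7}$$
for all $h$ in that class and their pointwise limits. These include absolute differences of members of $\mathcal{NN}$. They also include indicators of test sets and of symmetric differences of test sets, as limits of steep ramps.

Write $\xi_t(f,\pi)=r_t+\gamma f(s_{t+1},\pi)-\mathcal T^\pi f(z_t)$.

**Lemma D.1.** On the event (7), except with probability $1/n$, all $f\in\mathcal F$, $\pi\in\Pi$ and test sets $E$ satisfy
$$\Big|\frac1n\sum_t\mathbf 1_E(z_t)\xi_t(f,\pi)\Big|\le\sqrt{\epsilon_1\mu_n(E)}+\epsilon_2+2\epsilon_0\mu_n(E).\tag{8}$$

*Proof.* For each pair $(f,\pi)$, fix $g\in\mathcal F$ within $\epsilon_0$ of $\mathcal T^\pi f$. Let $\bar\mu$ be the state marginal times the uniform law on actions, so that $\mu\le|\mathcal A|\bar\mu$.

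The network classes have pseudo-dimension $O(W^2L^2\Lambda)$ (Bartlett et al. 2019). A $[0,1]$-valued class of pseudo-dimension $v$ has an $L^1$ cover at scale $1/n$ of log-size $O(v\log n)$ (Haussler 1995). Intersect such covers for the four functions $\mathbf 1_E,f,\pi,g$, and pick one triple $(\bar E,\bar f,\bar\pi)$ from each nonempty cell. This gives a deterministic family of log-size $O(W^2L^2\Lambda^2)$. For every triple, the four functions are within $O(1/n)$ in $L^1(\bar\mu)$ of those of its representative.

For a representative, the terms $\mathbf 1_{\bar E}(z_t)\xi_t(\bar f,\bar\pi)$ are martingale differences with conditional range at most $H\mathbf 1_{\bar E}(z_t)$. Apply Hoeffding's exponential supermartingale, with a union bound over representatives and over the $n$ possible positive visit counts. With probability at least $1-1/n$, each of the averages is at most $\sqrt{\epsilon_1\mu_n(\bar E)}$ in absolute value.

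To pass to a general triple, note that
$$|\xi_t(f,\pi)-\xi_t(\bar f,\bar\pi)|\le\sum_a\big(|f-\bar f|+H|\pi-\bar\pi|\big)(s_{t+1},a)+|g-\bar g|(z_t)+2\epsilon_0 .$$
By (7), replacing $(f,\pi)$ by $(\bar f,\bar\pi)$ costs at most $cu+2\epsilon_0\mu_n(E)$. Again by (7), $\mu_n(E\triangle\bar E)\le cu$. Replacing $E$ by $\bar E$ therefore costs at most $cu+\sqrt{c\epsilon_1u}$. For large $c_1$, the costs not involving $\epsilon_0$ total at most $\epsilon_2$. ∎

**Pessimism.** Let $f\in\mathcal F$ be within $\epsilon_0$ of $Q^\pi$. Then $\mathcal T^\pi f-f\le2\epsilon_0$, so by (8) the function $f$ is feasible in (1). Hence $\underline J(\pi)\le J(\pi)+\epsilon_0$ for every $\pi\in\Pi$.

**Accuracy on the comparator.** Let $f$ be any feasible function for $\pi$. Take $g$ as above, and put $h=g-f$. For $x>0$ set $y=7\epsilon_0+x$ and $E=\{h>y\}$. Feasibility and (8) give
$$\mu_n(h\mathbf 1_E)\le2\sqrt{\epsilon_1\mu_n(E)}+2\epsilon_2+7\epsilon_0\mu_n(E).$$
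Subtracting $y\mu_n(E)$ gives
$$\mu_n(h-y)_+\le2\epsilon_2+2\sqrt{\epsilon_1\mu_n(E)}-x\mu_n(E)\le2\epsilon_2+\epsilon_1/x .$$
Apply (7) to $(h-y)_+/H$, and then use $\rho^\pi\le C\mu$:
$$\rho^\pi(\mathcal T^\pi f-f)\le8\epsilon_0+x+cC(\epsilon_1/x+\epsilon_2).$$

Choose $x=\sqrt{C\epsilon_1}$. Telescoping gives $J(\pi)-\mathbb E_\nu f(s,\pi)=H\rho^\pi(\mathcal T^\pi f-f)$. Therefore
$$J(\pi)-\underline J(\pi)\lesssim\epsilon_0+\sqrt{C\epsilon_1}+C\epsilon_2 .$$
Since $J(\hat\pi)\ge\underline J(\hat\pi)-\epsilon_0\ge\underline J(\pi)-\epsilon_0-1/n$, part (a) follows. ∎

### D.2 Lower Bound

**The MDPs.** Use the chain of Section B.1 with $m\asymp W^2L^2$ and $q\le1/(Cm)$. Let $\mathcal S$ be the set of states it can occupy, and let $Y(s)$ be the label of $s$. The actions are $a=\pm1$, and they do not affect transitions.

Let $\chi(s)=1$ if the first coordinate of $s$ is below $1/2$, and $\chi(s)=-1$ otherwise. Since $M$ is even, $\chi$ is a function of the branch. At each step it is thus a fair sign, independent of the label and of the past. The set $\mathcal S$ has a gap around $1/2$ in its first coordinate, so a ramp computes $\chi$ exactly.

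For $\sigma\in\{\pm1\}^m$, with $\sigma_0=0$, and $\Delta\le1/4$, let rewards be Bernoulli with mean $\frac12+\Delta\chi(s)a\sigma_{Y(s)}$. Let $\mathcal F$ and $\Pi$ consist of
$$f_\sigma(s,a)=\frac H2+\Delta\chi(s)a\sigma_{Y(s)},\qquad\pi_\sigma(a|s)=\frac{1+a\sigma_{Y(s)}}2 .$$
The sawtooth, Lemma 5.4 and a constant number of gadgets compute these functions within the given architecture.

Because $\chi(s')$ is a fresh sign, $\mathbb E[f(s',\pi)\mid z]=H/2$ for all $f\in\mathcal F$ and $\pi\in\Pi$. In the MDP indexed by $\sigma$ we therefore have $\mathcal T^\pi f=f_\sigma=Q^\pi$. So Assumption 4.3 holds with $\epsilon_0=0$.

**Coverage.** Let $\mu_S$ be the stationary state law. Give $\nu$ density $C/2$ with respect to $\mu_S$ on $\{\chi=1,Y\ne0\}$. This uses mass $Cmq/4$. Spread the rest proportionally on $\{\chi=1,Y=0\}$, where the density is then at most $2\le C/2$. By stationarity, every later state law is at most $(C/2)\mu_S$. Since the behavior policy is uniform, all policies have concentrability at most $C$.

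**Regret.** In the MDP indexed by $\sigma$, we have $J(\pi_\sigma)=H/2+\Delta Cmq/4$. Any output policy has
$$J(\hat\pi)=H/2+H\Delta\sum_{j=1}^m\sigma_jx_j,\qquad x_j=\rho^{\hat\pi}\big(\chi a\mathbf 1\{Y=j\}\big).$$
Here $|x_j|\le Cq/2$, and $x_j$ depends on $\sigma$ only through $\hat\pi$.

Let $\alpha$ bound the total variation distance between the data laws of any two sign vectors differing in one coordinate. For uniformly random $\sigma$, we have $\mathbb E|\mathbb E[\sigma_j\mid\mathcal D]|\le\alpha$. If $\alpha\le1/(4H)$, the average regret is at least
$$\Delta Cmq/4-H\Delta\alpha Cmq/2\ge\Delta Cmq/8 .$$

Two choices of parameters achieve this value of $\alpha$, with $c_0$ a small constant depending on $\gamma$.

- Take $q=1/(Cm)$ and $\Delta=c_0\min\{1,\sqrt{Cm/n}\}$. Flipping one sign gives KL divergence at most $16nq\Delta^2\le16c_0^2$, so Pinsker's inequality bounds $\alpha$. The regret is $\gtrsim\min\{1,\sqrt{Cm/n}\}$.
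- Take $\Delta=1/4$ and $q=c_0\min\{1/(Cm),k/n\}$. The sign $\sigma_j$ affects the data only if $Y_t=j$ for some $t\le n$. By (4), $\alpha\le q(1+4n/k)\le5c_0$. The regret is $\gtrsim\min\{1,Cmk/n\}$.

Since $m\asymp W^2L^2$ and $k=\tau(W^{-L/5})$, the larger of the two bounds proves part (b). ∎
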